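# Dimension Reduction for Smooth Non-Hilbertian Divergences on Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Jensen-Shannon (JS) divergence of two equally weighted measures comes from a positive definite kernel, so the Johnson-Lindenstrauss lemma applies to it. This argument is unavailable for unequal weights and for more than two measures. We show that dimension reduction nevertheless persists. Take $n$ measures whose largest and smallest Hellinger distances have ratio $\Phi$. They can be replaced by unnormalized measures on $(\log_2 2n\Phi)^C$ points so that every JS divergence with $m$ arguments and weights at least $\pi_0$ changes by a factor $1\pm\delta$. The exponent $C$ depends only on $m$, $\pi_0$ and $\delta$. Analogous statements hold for Jensen-Tsallis divergences of any index $q>0$, for smooth bounded $f$-divergences, and for the Kullback-Leibler divergence under bounded likelihood ratios. Under Poisson sampling, a single reduction preserves all pairwise Bayes errors to within $\delta$ at every sample size. Some dependence on $\Phi$ is necessary as soon as two weights differ. The proof establishes existence and does not give an efficient algorithm.**

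***Index Terms*—Jensen-Shannon divergence, Tsallis entropy, dimension reduction, Johnson-Lindenstrauss lemma, electrical flows.**

## I. INTRODUCTION

Several information-theoretic divergences are squared Hilbert distances [1]. Martins *et al.* [2], [3] extended the Tsallis entropies to unnormalized measures and obtained positive definite kernels for $q\in[0,2]$. One consequence of a Hilbert embedding is the Johnson-Lindenstrauss (JL) lemma [4]. Abdullah *et al.* [5] used it to map $n$ distributions into a simplex of dimension $O(\delta^{-2}\log n)$, preserving the JS, Hellinger or symmetric $\chi^2$ divergence within $1\pm\delta$, up to a common scale. This is the closest earlier result.

Jensen differences, however, allow arbitrary weights and any number of arguments [6], [7]. In this generality the JS divergence is the mutual information between a label and an observation. With unequal weights it is not even symmetric.

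Outside Hilbert space, dimension reduction is rare. It fails for total variation [8], and normed spaces that admit a linear version are nearly Euclidean [9]. Multiscale methods work for a limited range of distances, or after replacing the distance by a fractional power [10], [11], [12].

This paper proves dimension reduction for smooth homogeneous divergences, with no Hilbert embedding and no change of divergence. The contributions are:

- A multiscale decomposition of a finite family of bounded functions, with an approximate Pythagorean identity for every pair (Proposition 4).
- A reduction to unnormalized measures whose dimension is polylogarithmic in the number of measures and in their spread $\Phi$ (Theorem 9). It serves a compact family of divergences at once. The exponent depends on the family and the accuracy.
- Applications to Jensen-Tsallis divergences with a fixed number of arguments and weights bounded below, to $f$-divergences, and to hypothesis testing (Corollaries 10–12).
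- A lower bound of order $\log\Phi/\log\log\Phi$ for every JS divergence with two unequal weights (Proposition 13).

Working scale by scale is an idea of Assouad [10]. The split into quadratic and jump parts parallels Le Cam's Gaussian and Poisson experiments [13]. We also use the localization of electrical flows [14], [15], and a fixed-point argument modeled on market equilibrium [16].

## II. DIVERGENCES OF UNNORMALIZED MEASURES

### A. Generators

Fix $m\ge2$. For $u\in\mathbb R^m$, let $u_\perp$ be its component orthogonal to $\mathbf 1=(1,\dots,1)$, so that
$$|u_\perp|^2=\frac1m\sum_{i<k}(u_i-u_k)^2. \tag{1}$$

A *configuration* is a family $x=(x_a)_{a\in[n]}$, $n\ge2$, of real functions on a $\sigma$-finite space $(Z,\nu)$ whose differences are square integrable. Vectors in $\mathbb R^d$ are regarded as functions under counting measure. For $A=(a_1,\dots,a_m)\in[n]^m$, write $x_A=(x_{a_1},\dots,x_{a_m})$ and
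$$\Psi[x_A]=\int\Psi(x_A)\,d\nu,\qquad \|x\|_A=\|(x_A)_\perp\|_2 .$$
When the $x_a$ are distinct, put $\rho_{ab}=\|x_a-x_b\|_2$. Define the *spread* $\Phi=\max_{a\ne b}\rho_{ab}/\min_{a\ne b}\rho_{ab}$, and let $\ell=\log_2(2n\Phi)$.

**Definition 1:** A *generator* is a $C^\infty$ function $\Psi:(0,\infty)^m\to\mathbb R$, homogeneous of degree two, with $\Psi(\mathbf 1)=0$ and $\nabla\Psi(\mathbf 1)=0$. It is *bounded* if it extends continuously to $[0,\infty)^m$. Its *quadratic part* is $Q(u)=\frac12u^\top\nabla^2\Psi(\mathbf 1)u$.

By homogeneity, $\Psi$ and $\nabla\Psi$ vanish along the positive diagonal, and the Hessian is constant there. Hence $Q$ depends only on $u_\perp$, and it is a linear combination of the forms $(u_i-u_k)^2$.

We give bounded generators the norm $\sup|\Psi(u)|/|u_\perp|^2$. A family with a compact parameter set is compact in this norm if it is jointly continuous on the closed orthant and its Hessians are jointly continuous near $\mathbf 1$.

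### B. Jensen-Tsallis Divergences

For $q>0$, the denormalized Tsallis entropy of a density $p$ is $S_q(p)=\int(p-p^q)/(q-1)$, with $S_1(p)=-\int p\ln p$ [2]. For a positive probability vector $\pi$, the Jensen-Tsallis divergence is
$$J_q^\pi(p_1,\dots,p_m)=S_q\Big(\sum\pi_ip_i\Big)-\sum\pi_iS_q(p_i),$$
with the difference taken under the integral sign. In the variables $x_a=p_a^{q/2}$, it is the integral of the bounded generator
$$\Psi_q^\pi(u)=\frac{\sum\pi_iu_i^2-\big(\sum\pi_iu_i^{2/q}\big)^q}{q-1}, \tag{2}$$
understood as a limit at $q=1$. The entropy integrand has strictly negative second derivative. Therefore $\Psi_q^\pi(u)\ge c|u_\perp|^2$, where $c>0$ depends only on $q$, $m$ and a lower bound on the weights.

## III. A POINTWISE PYTHAGOREAN DECOMPOSITION

Let $\rho$ be a metric on $[n]$, and regard every pair $e=\{a,b\}$ as an edge with a fixed orientation. For real edge weights $w$, put
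$$\Delta_ef=f_a-f_b,\qquad \nabla_ef=\Delta_ef/\rho_e,\qquad E_w(f)=\sum_ew_e|\nabla_ef|^2 .$$
For configurations, the $L_2$ norm replaces $|\cdot|$, and linear operators act separately at each $z\in Z$. Write $w\succeq0$ if $E_w\ge0$. This allows some weights to be negative.

Suppose $E_w$ is positive on nonconstant functions, and fix a nonempty $N\subseteq[n]$. The *harmonic extension* $H_wf$ minimizes $E_w$ among functions equal to $f$ on $N$. It is linear in $f$, continuous in $w$, and $E_w$-orthogonal to every function vanishing on $N$. Throughout, $C_0$ denotes absolute constants.

### A. Localization of Harmonic Extensions

The next bound, with $O(\log^2n)$, is due to Schild, Rao and Srivastava [14]. The sharper form and its heat-kernel proof are recalled from [15].

**Proposition 2:** Consider a connected loopless multigraph on at most $n$ vertices, with conductances $\gamma_e>0$. Let $\Pi$ be the orthogonal projection onto the vectors $(\sqrt{\gamma_e}\,\Delta_ef)_e$. The matrix $|\Pi|$ of absolute values of its entries has norm at most $2\ln n$.

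*Proof:* It suffices to bound $\xi^\top|\Pi|\xi$ for positive unit vectors $\xi$. Put $\tau(v)=\frac12\sum_{e\ni v}\xi_e^2$, a probability vector. Let $L$ be the graph Laplacian. Let $k_t^v$ be the density, relative to $\tau$, of the Markov chain with generator $-\mathrm{diag}(\tau)^{-1}L$ started at $v$. Expanding in eigenfunctions gives
$$\Pi_{ee'}=2\sqrt{\gamma_e\gamma_{e'}}\int_0^\infty\sum_v\tau(v)\,\Delta_ek_t^v\,\Delta_{e'}k_t^v\,dt .$$
Use Cauchy-Schwarz, the inequality $(s-s')^2\le\frac{s+s'}2(s-s')\ln(s/s')$, and $\sum\tau k_t^v=1$ to obtain
$$\Big(\sum_e\xi_e\sqrt{\gamma_e}\,|\Delta_ek_t^v|\Big)^2\le\sum_e\gamma_e\,\Delta_ek_t^v\,\Delta_e\ln k_t^v=-\frac d{dt}\sum\tau k_t^v\ln k_t^v .$$
The right side integrates to $\ln(1/\tau(v))$. Thus $\xi^\top|\Pi|\xi$ is at most twice the entropy of $\tau$. ∎

We need a version for signed weights, and obtain it by extrapolating from positive ones.

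**Proposition 3:** Let $\mu>0$ have total weight at most $3$. Let $w\succeq0$, $|w|\le\mu$, $0<\varepsilon\le1$, and let $D\ge1$ be an integer. There is an affine combination $T$ of harmonic extensions from $N$, continuous in $(w,\mu)$, such that
$$E_\mu(Tf-H_{w+\varepsilon\mu}f)\le\varepsilon^{-2}(1+\varepsilon)^{-2D}E_\mu(f), \tag{3}$$
and the numbers $h_e=\sup\{|\nabla_eTf|: f\text{ is 1-Lipschitz}\}$ satisfy
$$\Big(\sum_e\mu_eh_e^2\Big)^{1/2}\le C_0\,70^D\ln n. \tag{4}$$

*Proof:* Let $\mathcal U$ be the space of functions vanishing on $N$, with inner product $E_\mu$. On $\mathcal U$, the form $E_w$ is represented by an operator $G$ with $0\le G\le I$. Define $g\in\mathcal U$ by $E_\mu(g,u)=E_w(H_\mu f,u)$ for all $u\in\mathcal U$. Then $E_\mu(g)\le E_\mu(f)$, and
$$H_{w+\zeta\mu}f=H_\mu f-(G+\zeta)^{-1}g\qquad(\zeta>0).$$

Put $\zeta_i=2+i/D$ for $1\le i\le D$. Partial fractions give
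$$\frac1{t+\varepsilon}\Big[1-\prod_{i=1}^D\frac{(1-t)(\zeta_i-\varepsilon)}{(1+\varepsilon)(t+\zeta_i)}\Big]=\sum_{i=1}^D\frac{\alpha_i}{t+\zeta_i},$$
because the bracket vanishes at $t=-\varepsilon$. On $[0,1]$, this function is within $\varepsilon^{-1}(1+\varepsilon)^{-D}$ of $1/(t+\varepsilon)$. Its residues satisfy
$$\sum_i|\alpha_i|\le12^D\sum_i\frac{D^{D-1}}{(i-1)!\,(D-i)!}\le70^D .$$
Set $T=(1-\sum\alpha_i)H_\mu+\sum\alpha_iH_{w+\zeta_i\mu}$. The spectral theorem gives (3).

Every extension occurring in $T$ has weights $\omega$ with $\mu\le\omega\le4\mu$. For such weights,
$$\sqrt\omega\,\nabla H_\omega f=(I-\Pi)\sqrt\omega\,\nabla f,$$
where $\Pi$ projects onto $\{\sqrt\omega\,\nabla u:u\in\mathcal U\}$. Apart from zero rows and columns, $\Pi$ is the matrix of Proposition 2 for conductances $\omega_e/\rho_e^2$, with $N$ contracted to a vertex. For every 1-Lipschitz $f$ we therefore have, entrywise,
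$$\sqrt\omega\,|\nabla H_\omega f|\le(I+|\Pi|)\sqrt\omega .$$
The right side does not depend on $f$, and its norm is at most $\sqrt{12}\,(1+2\ln n)$. Summing with the coefficients of $T$ gives (4). ∎

### B. From Averages to Individual Pairs

Harmonic extensions from nested sets satisfy a Pythagorean identity on average over the edges. A suitable choice of weights makes it hold approximately on each edge, up to a Euclidean remainder.

**Proposition 4:** Let $x$ be a configuration of distinct functions with values in $[0,K]$. Let $0<\varepsilon\le1$, $\Gamma\ge2$, and let $B\ge1$ be an integer. Put $M=\lceil\ell\rceil$ and $r_j=\Gamma^j\min_e\rho_e$. There exist

- a number $1\le\Lambda\le\ell^{C(\varepsilon,K)}$, independent of $B$ and $\Gamma$;
- configurations $c^j$, $j\in\mathbb Z$, with $c^j=x$ for $j\le0$, and with $c^j_a$ independent of $j$ and $a$ for $j\ge M$;
- points $y_a^\circ$ of a Euclidean space;

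such that, for all $j$, $a$, $e$ and $z$,
$$\|c_a^j-x_a\|_2\le\Lambda r_j,\qquad\|\nabla_ec^j\|_2\le\Lambda,\qquad|\nabla_ec^j(z)|\le\Lambda/r_j, \tag{5}$$
$$\sum_j\|\nabla_e(c^j-c^{j+1})\|_2^2\le C_0/\varepsilon, \tag{6}$$
$$\Big|\frac1B\sum_j\|\nabla_e(c^j-c^{j+B})\|_2^2+|\nabla_ey^\circ|^2-1\Big|\le C_0\varepsilon. \tag{7}$$

*Proof:* Put $N_j=[n]$ for $j\le0$. For $j\ge1$, let $N_j$ be a maximal $r_j$-separated subset of $N_{j-1}$. Every point is within $2r_j$ of $N_j$, and $N_M$ is a singleton.

Let $\mathcal W=\{w:w\succeq0,\ \|w\|_1\le1\}$, and let $\mathcal V$ be the set of probability vectors on the edges. For $(w,v)\in\mathcal W\times\mathcal V$, put $\mu=|w|+v+\binom n2^{-1}$. Let $D$ be the least integer with $3M\varepsilon^{-2}(1+\varepsilon)^{-2D}\le\varepsilon^2$, so that $70^D\le\ell^{C(\varepsilon)}$.

Apply Proposition 3 with $N=N_j$. Write $\hat c^j=H_{w+\varepsilon\mu}x$ and $c^j=Tx$, and let $h_{j,e}$ be the numbers in (4). Define
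$$W_e=\frac1B\sum_j\|\nabla_e(\hat c^j-\hat c^{j+B})\|_2^2,\qquad U_e=\sum_j\|\nabla_e(\hat c^j-\hat c^{j+1})\|_2^2,$$
$$P_e=\varepsilon U_e+\varepsilon^{-2}\sum_j\|\nabla_e(c^j-\hat c^j)\|_2^2+\Lambda_0^{-2}\sum_{j=1}^Mh_{j,e}^2,$$
where $\Lambda_0$ is $\sqrt M$ times the right side of (4).

For $i<j$, the difference $\hat c^i-\hat c^j$ vanishes on $N_j$. Hence, for $E=E_{w+\varepsilon\mu}$,
$$E(\hat c^i-\hat c^j)=E(\hat c^i)-E(\hat c^j).$$
Since $\|\nabla_ex\|_2=1$, telescoping gives
$$\langle w+\varepsilon\mu,W\rangle=\langle w+\varepsilon\mu,U\rangle=\langle w+\varepsilon\mu,1\rangle\le4 .$$
Also $\langle w,U\rangle\ge0$. Together with (3) and (4), these facts imply
$$\langle w,W-1\rangle\le3\varepsilon,\qquad\langle v,P\rangle\le\langle\mu,P\rangle\le6. \tag{8}$$

The vectors $W$ and $P$ depend continuously on $(w,v)$, which ranges over a compact convex set. By Kakutani's theorem, the correspondence
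$$(w,v)\mapsto\operatorname*{argmax}_{w'\in\mathcal W}\langle w',W-1\rangle\times\operatorname*{argmax}_{v'\in\mathcal V}\langle v',P\rangle$$
has a fixed point. At that point, (8) shows that $P_e\le6$ for *every* edge, and $\langle w',W-1\rangle\le3\varepsilon$ for *every* $w'\in\mathcal W$.

The vectors $(|\nabla_ey|^2)_e$, for Euclidean point sets $y$, form a closed convex cone whose dual is $\{w':w'\succeq0\}$. By separation, $1-W$ is within $3\varepsilon$ of this cone in the maximum norm. This provides $y^\circ$.

Because $P_e\le6$, we have $U_e\le6/\varepsilon$. Moreover, replacing $\hat c^j$ by $c^j$ changes $\sqrt{W_e}$ and $\sqrt{U_e}$ by at most $5\varepsilon$. This proves (6) and (7).

By (6), $\|\nabla_ec^j\|_2\le1+\sqrt{C_0M/\varepsilon}$. Since $c^j=x$ on $N_j$, the first two bounds in (5) follow. For fixed $z$, the function $a\mapsto x_a(z)$ is $K/r_j$-Lipschitz on $N_j$, and it extends to $[n]$ with the same constant. Thus $|\nabla_ec^j(z)|\le\sqrt6K\Lambda_0/r_j$ for $1\le j\le M$. For the other $j$, the third bound is immediate. ∎

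## IV. POISSON COORDINATES

In this section $x$ takes values in $[4,K]$, and $\mathcal F$ is a finite family of generators. Constants $C$ and $O(\cdot)$ may depend on $m$, $K$ and $\mathcal F$. A subscript $\varepsilon$ marks further dependence on $\varepsilon$.

Choose a smooth $\kappa:\mathbb R\to[1,K+3]$ that is the identity on $[2,K+2]$ and has compactly supported derivative. For $\Psi\in\mathcal F$, put $F(u)=\Psi(\kappa(u_1),\dots,\kappa(u_m))$. All derivatives of $F$ are bounded, and $F$ and $\nabla F$ vanish on the diagonal. Writing $\partial$ for the derivative along $\mathbf 1$, we obtain
$$|\partial^iF(u)|\le C|u_\perp|^2,\qquad|\nabla\partial^iF(u)|\le C|u_\perp|\qquad(0\le i\le3). \tag{9}$$
The *jump part* $F_0=F-Q$ also satisfies (9). Its Hessian vanishes on the diagonal of the cube $[2,K+2]^m$, so on that cube
$$|F_0(u)|\le C|u_\perp|^3,\qquad|\nabla F_0(u)|\le C|u_\perp|^2. \tag{10}$$

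### A. Poisson Sums

**Proposition 5:** Let $g:Z\to[-K,K]^m$, and let $\nu'$ be a $\sigma$-finite measure. Put $\beta^2=\int|g|^2d\nu'$ and $\beta_\perp^2=\int|g_\perp|^2d\nu'$, and assume $\beta\le1$. Let $S$ be the integral of $g$ against a compensated Poisson process of intensity $\nu'$. For every real $\lambda$,
$$\Big|\mathbb E F(\lambda\mathbf 1+S)-\int F(\lambda\mathbf 1+g)\,d\nu'\Big|\le C\beta\beta_\perp^2 .$$

*Proof:* Translate $F$ so that $\lambda=0$, which preserves (9). Let $S_t$ be the Lévy process obtained from intensity $t\nu'$. Dynkin's formula gives
$$\mathbb EF(S)=\int_0^1\mathbb E\int R(S_t,g)\,d\nu'\,dt,$$
where $R(s,g)=F(s+g)-F(s)-\nabla F(s)\cdot g$. Note that $R(0,g)=F(g)$. We claim that
$$|R(s,g)-F(g)|\le C\big(|s_\perp|^2|g|^2+|s_\perp||g||g_\perp|+|s||g_\perp|^2\big). \tag{11}$$

Suppose $|s|\le1$. The difference is an integral of $\nabla^3F(u)[s,g,g]$ over points with $|u_\perp|\le|s_\perp|+|g_\perp|$. Split each argument into its diagonal and perpendicular parts. By (9), terms with no perpendicular argument gain a factor $|u_\perp|^2$, and terms with one gain a factor $|u_\perp|$. Since $g$ is bounded, (11) follows.

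If $|s|>1$, the same splitting of the Hessian gives $|R(s,g)|\le C(|s_\perp|^2|g|^2+|g_\perp|^2)$. This also implies (11).

Finally, integrate (11), using $\mathbb E|S_t|^2\le\beta^2$, $\mathbb E|(S_t)_\perp|^2\le\beta_\perp^2$ and Cauchy-Schwarz. ∎

### B. Windows of Scales

Let $\varepsilon\le1/2$, and let $B$ be a large integer. Apply Proposition 4 with $\Gamma=MB\Lambda^3$. Let $\bar c^j$ be $c^j$ clipped to $[3,K+1]$, and put
$$d^j=\bar c^j-\bar c^{j+B}.$$
This vanishes unless $-B<j<M$.

Let $\varphi$ equal $1$ on $[0,\varepsilon]$, vanish outside $[-\varepsilon^2,\varepsilon+\varepsilon^2]$, and be linear in between. Define
$$g_a^{j,\lambda}=\varphi(\lambda-\bar c_a^{j+B})\,d_a^j,\qquad I_j(A)=\frac1\varepsilon\int_2^{K+2}F[\lambda\mathbf 1+g_A^{j,\lambda}]\,d\lambda .$$
The cutoff sorts the points of $Z$ by the local level $\bar c^{j+B}$, and $I_j$ replaces that level by a constant $\lambda$.

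**Proposition 6:** For every tuple $A$ and every $\Psi\in\mathcal F$,
$$\Big|\frac1B\sum_jI_j(A)+Q[y_A^\circ]-\Psi[x_A]\Big|\le\big(C\varepsilon+C_\varepsilon B^{-1/2}\big)\|x\|_A^2 .$$

*Proof:* Put $\rho=\|x\|_A$. The case $\rho=0$ is trivial. By (1), the edge bounds of Proposition 4 give corresponding bounds for $A$.

*Step 1: small sets.* Let $b_j=\|c^j-c^{j+1}\|_A+\Lambda^2\rho/\Gamma$. By (6),
$$\sum_{-B<j<M}(b_j^2+b_{j+B}^2)\le C_\varepsilon\rho^2. \tag{12}$$
If $0\le\chi\le C$ and $\|\chi\|_2\le C\Lambda r_j$, then
$$\|\chi\,(c_A^j)_\perp\|_2\le Cb_j. \tag{13}$$
Indeed, write $c^j=(c^j-c^{j+1})+c^{j+1}$, and bound the last term pointwise by (5).

The clipping error $c_A^j-\bar c_A^j$ vanishes unless $|c_a^j-x_a|\ge1$ for some $a$ in $A$. That set has measure at most $m\Lambda^2r_j^2$. The error is a coordinatewise 1-Lipschitz function of $c^j$, so (13) gives $\|c^j-\bar c^j\|_A\le Cb_j$. Combining this with (7) and (12), for $B$ large in terms of $\varepsilon$, we get
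$$\frac1B\sum_j\|d^j\|_A^2\le C\rho^2, \tag{14}$$
$$\frac1B\sum_jQ[d_A^j]+Q[y_A^\circ]=Q[x_A]+\big(O(\varepsilon)+O_\varepsilon(B^{-1/2})\big)\rho^2. \tag{15}$$

*Step 2: freezing the level.* Replace $g_A^{j,\lambda}$ by $\varphi(\lambda-\bar c_{a_1}^{j+B})d_A^j$. The pointwise change is at most $C_\varepsilon|d_A^j|\,|(c_A^{j+B})_\perp|$. By (13) at index $j+B$, its $L_2$ norm is at most $C_\varepsilon b_{j+B}$. By (9), $I_j(A)$ changes by at most
$$C_\varepsilon\big(b_{j+B}\|d^j\|_A+b_{j+B}^2\big).$$

Now integrate over $\lambda$. The plateau of $\varphi$ has length $\varepsilon$, and its ramps have total length $2\varepsilon^2$. By (9), the modified $I_j(A)$ equals $F[u^j]+O(\varepsilon)\|d^j\|_A^2$, where
$$u^j=\bar c_{a_1}^{j+B}\mathbf 1+d_A^j .$$
After summing over $j$ and dividing by $B$, (12), (14) and Cauchy-Schwarz show that both errors are within the stated bound. Since $Q[u^j]=Q[d_A^j]$, it remains by (15) to prove
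$$\frac1B\sum_jF_0[u^j]=F_0[x_A]+O_\varepsilon(\rho^2/B). \tag{16}$$

*Step 3: the jump part.* Choose $k$ with $r_k\le\rho<r_{k+1}$, and put $\eta=\Lambda^3/\Gamma=1/(MB)$. For $i\le k-1$, (5) gives $\|\bar c_A^i-x_A\|_2\le\|c_A^i-x_A\|_2\le C\eta\rho$. Adding at most two increments bounded by (6), we obtain
$$\|\bar c^i\|_A\le C_\varepsilon\rho\qquad(i\le k+1). \tag{17}$$

First suppose $j+B\ge k+2$. Then $|u^j-\bar c_A^j|\le C\Lambda/\Gamma$ pointwise, so both vectors lie in the cube of (10). By (5) and (10),
$$F_0[u^j]=F_0[\bar c_A^j]+O(\eta\rho^2).$$
Moreover,
$$F_0[\bar c_A^j]=\begin{cases}F_0[x_A]+O(\eta\rho^2),&j\le k-1,\\ O_\varepsilon(\rho^2),&j=k,\ k+1,\\ O(\eta\rho^2),&j\ge k+2.\end{cases}$$
The first line follows from (9), the second from (17), and the third from (5) and (10).

Next suppose $j+B\le k+1$, and use $|F_0[u^j]|\le C\|d^j\|_A^2$. For $j+B=k$ or $k+1$, this is $O_\varepsilon(\rho^2)$ by (17). For smaller $j$, it is $O(\eta\rho^2)$ by (5).

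Thus the $B-2$ indices $k+2-B\le j\le k-1$ each contribute $F_0[x_A]+O(\eta\rho^2)$. Four indices contribute $O_\varepsilon(\rho^2)$. At most $M+B$ others contribute $O(\eta\rho^2)$, and the rest vanish. This proves (16). ∎

### C. Sampling

**Proposition 7:** Let $x$ be a configuration of distinct functions with values in $[4,K]$, let $\mathcal F$ be a finite family of generators, and let $\delta>0$. There are $y_a\in(0,\infty)^d$, with $d\le\ell^{C(m,K,\mathcal F,\delta)}$, such that
$$|\Psi[y_A]-\Psi[x_A]|\le\delta\|x\|_A^2\qquad(A\in[n]^m,\ \Psi\in\mathcal F). \tag{18}$$

*Proof:* Fix $-B<j<M$, and put $R_j=r_{j+B+1}$. Draw $\lambda$ uniformly from $[2,K+2]$. Let $S_a$ be the integral of $g_a^{j,\lambda}$ against one independent compensated Poisson process of intensity $\nu/R_j^2$, shared by all $a$. Define the random coordinate
$$Y_a^j=\sqrt{K/(\varepsilon B)}\;R_j\,\kappa(\lambda+S_a).$$

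With $\rho=\|x\|_A$ and $g=g_A^{j,\lambda}$, (5) gives
$$\|g\|_2\le C\Lambda R_j/\Gamma,\qquad\|g_\perp\|_2\le C_\varepsilon\Lambda\rho,\qquad\|g_\perp\|_\infty\le C_\varepsilon\Lambda\rho/r_j. \tag{19}$$
By homogeneity and Proposition 5,
$$\mathbb E\Psi(Y_A^j)=\frac1B\Big(I_j(A)+O_\varepsilon\Big(\frac{\rho^2}{MB}\Big)\Big). \tag{20}$$

Bernstein's inequality bounds the $L_p$ norm of a compensated Poisson integral of $h$ by $C_0p(\|h\|_{L_2(\nu')}+\|h\|_\infty)$, for $p\ge2$ and intensity $\nu'$. With (9) and (19), this yields
$$\|\Psi(Y_A^j)\|_{L_p}\le C_\varepsilon p^2\Lambda^2\Gamma^{2B+2}\rho^2 .$$

Take $n_0$ independent copies of $Y^j$, each divided by $\sqrt{n_0}$, as coordinates. Their contribution to $\Psi[y_A]$ is an empirical mean. By the Marcinkiewicz-Zygmund inequality, its $L_p$ deviation is at most $C_0\sqrt{p/n_0}\,\|\Psi(Y_A^j)\|_{L_p}$.

Choose $p=2+\ln(|\mathcal F|n^m(M+B))$. For $n_0$ a sufficiently large power of $\ell$, Markov's inequality and a union bound give a realization in which every deviation is at most $\varepsilon\rho^2/(M+B)$. The exponent depends only on $m,K,\mathcal F,\varepsilon$ and $B$.

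It remains to represent $y^\circ$. The JL lemma maps these points into dimension $O(\varepsilon^{-2}\log n)$, preserving squared distances within $1\pm\varepsilon$. By (7), this changes $Q[y_A^\circ]$ by $O(\varepsilon\rho^2)$. Add a large constant $t$ to every coordinate and append the result. Since $\Psi(t\mathbf 1+u)\to Q(u)$ as $t\to\infty$, these coordinates contribute $Q[y_A^\circ]+O(\varepsilon\rho^2)$.

By (20) and Proposition 6, the total error is at most $(C\varepsilon+C_\varepsilon B^{-1/2})\rho^2$. Choose $\varepsilon$ first and $B$ second. ∎

## V. DIMENSION REDUCTION ON MEASURES

### A. The General Theorem

For bounded generators, the restriction on the range can be removed. Write $[u]_s^t$ for $u$ clipped coordinatewise to $[s,t]$.

**Proposition 8:** For a bounded generator $\Psi$, put
$$\Psi_L(u)=\frac1{\ln L}\int_0^\infty\Psi([u]_s^{Ls})\,\frac{ds}s .$$
Then $\sup_u|\Psi_L(u)-\Psi(u)|/|u_\perp|^2\to0$ as $L\to\infty$.

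*Proof:* By homogeneity, assume $\max u_i=1$. The value $\Psi([u]_s^{Ls})$ vanishes if $s\ge1$ or $Ls\le\min u_i$. It is always bounded by $C\min(|u_\perp|^2,L^2s^2)$.

The range $s<1/L$ contributes $O(|u_\perp|^2)$ to the integral. Indeed, either $\min u_i\ge1/2$ and only $s>1/(2L)$ matters, or $|u_\perp|$ is bounded below.

Fix $\gamma<1/2$. The range $[\gamma,1]$ contributes $O(|u_\perp|^2\ln(1/\gamma))$. For $s\in[1/L,\gamma]$, clipping changes nothing unless $\min u_i<\gamma$. In that case $|u_\perp|$ is bounded below and each coordinate moves by at most $\gamma$. By uniform continuity, $\Psi$ changes by $o(1)|u_\perp|^2$ as $\gamma\to0$. Let $L\to\infty$, and then let $\gamma\to0$. ∎

**Theorem 9:** Let $\mathcal F$ be a compact family of bounded generators in $m$ variables, and let $\delta>0$. There is $C=C(m,\mathcal F,\delta)$ with the following property. For any distinct nonnegative $x_1,\dots,x_n\in L_2(\nu)$ with spread $\Phi$, there are $y_1,\dots,y_n\in(0,\infty)^d$ with
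$$d\le(\log_22n\Phi)^C$$
such that $|\Psi[y_A]-\Psi[x_A]|\le\delta\|x\|_A^2$ for all $A\in[n]^m$ and all $\Psi\in\mathcal F$.

*Proof:* Add $(u_1-u_2)^2$ and $|u_\perp|^2$ to $\mathcal F$. Preserving the latter ensures $\|y\|_A\le2\|x\|_A$, so we may replace the rest of $\mathcal F$ by a finite net.

On $Z\times(0,\infty)$, with measure $d\nu\;s\,ds/(16\ln L)$, define
$$x_a'(z,s)=4\,[x_a(z)/s]_1^L .$$
Then $x'$ takes values in $[4,4L]$, and $\Psi[x_A']=\Psi_L[x_A]$. By Proposition 8, some $L=L(m,\mathcal F,\delta)$ makes each of these values differ from $\Psi[x_A]$ by at most $\delta\|x\|_A^2/2$, and changes each distance by a factor of at most $2$. Apply Proposition 7 to $x'$ with accuracy $\delta/8$. ∎

### B. Information Divergences

**Corollary 10 (Jensen-Tsallis divergences):** Fix $q,\pi_0,\delta>0$ and $m\ge2$. Let $p_1,\dots,p_n$ be distinct nonnegative densities with $\int p_a^q<\infty$. Let $\Phi$ be the spread of $(p_a^{q/2})$. There are unnormalized measures $p_a'$ on $d\le(\log_22n\Phi)^{C(m,q,\pi_0,\delta)}$ points such that
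$$J_q^\pi(p'_{a_1},\dots,p'_{a_m})=(1\pm\delta)\,J_q^\pi(p_{a_1},\dots,p_{a_m})$$
for every tuple and every $\pi$ with $\min\pi_i\ge\pi_0$. For $q=1$, one may instead use probability vectors on $d+1$ points, with all divergences multiplied by one common factor.

*Proof:* Apply Theorem 9 to the compact family (2), and use $\Psi_q^\pi\ge c|u_\perp|^2$. For $q=1$, replace $p_a'$ by $(tp_a',\,1-t\|p_a'\|_1)$. Each divergence $J$ becomes $tJ+O(t^2)$, uniformly in $\pi$. Take $t$ small. ∎

**Corollary 11 ($f$-divergences):** Fix $\delta>0$ and finitely many smooth convex functions $f$ on $(0,\infty)$ with $f(1)=f'(1)=0<f''(1)$. Let $p_1,\dots,p_n$ be densities of distinct finite measures, and let $\Phi$ be the spread of $(\sqrt{p_a})$. Assume one of the following:

1. Each $f$ is bounded near $0$ and has at most linear growth at infinity.
2. For a fixed $L$, we have $p_a\le Lp_b$ for all $a,b$.

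Then a single family of unnormalized measures on $(\log_22n\Phi)^C$ points preserves all the divergences $\int p_bf(p_a/p_b)$ within $1\pm\delta$. Here $C$ depends only on the functions $f$, on $\delta$, and in case 2 on $L$. Case 2 includes the generalized Kullback-Leibler divergence.

*Proof:* Use $\Psi(u,v)=v^2f(u^2/v^2)$, which is at least $c(u-v)^2$. In case 1 it is bounded, and Theorem 9 applies. In case 2, take densities with respect to $\frac1{16}(\min_ap_a)\,d\nu$. Their square roots lie in $[4,4\sqrt L]$, and Proposition 7 applies. ∎

Let $e_{t,\alpha}(p,\tilde p)$ be the Bayes error for distinguishing Poisson processes of intensities $tp$ and $t\tilde p$, with priors $\alpha$ and $1-\alpha$. For probability densities, $t$ is the expected sample size.

**Corollary 12 (hypothesis testing):** Let $p_1,\dots,p_n$ be densities of distinct finite measures, let $\Phi$ be the spread of $(\sqrt{p_a})$, and let $0<\delta\le1/2$. There are unnormalized measures $p_a'$ on $(\log_22n\Phi)^{C(\delta)}$ points such that
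$$|e_{t,\alpha}(p_a',p_b')-e_{t,\alpha}(p_a,p_b)|\le\delta$$
for all $a,b$, all $t>0$ and all $\alpha\in[0,1]$.

*Proof:* For $\sigma=\frac12+is$, put
$$\Psi_s(u,v)=\sigma u^2+(1-\sigma)v^2-u^{2\sigma}v^{2-2\sigma}.$$
Let $x_A=(\sqrt{p_a},\sqrt{p_b})$. The two Poisson laws $P,\tilde P$ satisfy $\int P^\sigma\tilde P^{1-\sigma}=\exp(-t\Psi_s[x_A])$. The Fourier transform of $e^{-|\cdot|/2}$ then gives
$$e_{t,\alpha}=\int\min\big(\alpha P,(1-\alpha)\tilde P\big)=\int_{\mathbb R}\frac{\alpha^\sigma(1-\alpha)^{1-\sigma}e^{-t\Psi_s[x_A]}}{2\pi(\frac14+s^2)}\,ds .$$

Apply Theorem 9, with accuracy $\delta/2$, to the real and imaginary parts of $\Psi_s$ for $|s|\le1/\delta$. With $\rho=\|x\|_A$, we have $\operatorname{Re}\Psi_s[x_A]\ge\rho^2$. On this range, the exponential therefore changes by at most $t\delta\rho^2e^{-t\rho^2/2}\le\delta$. This changes the integral by at most $\delta/2$. The remaining range changes it by at most $\delta/\pi$. ∎

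### C. Necessity of the Spread

For the JS divergence with two equal weights, the dimension need not depend on $\Phi$ [5]. Any asymmetry changes this.

**Proposition 13:** Let $\pi=(\alpha,1-\alpha)$, with $0<\alpha<1$ and $\alpha\ne1/2$. There are $\delta,c>0$ with the following property. For every $n\ge3$, there are $n$ measures with Hellinger spread $\Phi\le2^{n/2}$ such that any measures on $d$ points preserving $J_1^\pi$ on all ordered pairs within $1\pm\delta$ satisfy $d\log(2d)\ge cn$.

*Proof:* By symmetry, assume $\alpha<1/2$. Let $\psi(s,t)$ be the divergence between masses $s$ and $t$ at one point, and put $\theta(s,t)=\psi(s,t)-\psi(t,s)$.

The value $\psi(s,t)$ is the integral of $1/u$ against a tent supported between $s$ and $t$, with apex at $\alpha s+(1-\alpha)t$. Exchanging $s$ and $t$ reflects the tent. Since $1/u$ is decreasing, $\theta(s,t)$ has the sign of $s-t$. For $s>t$ and $\tau=1-t/s$, Taylor expansion and homogeneity give
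$$\theta(s,t)\le Cs\tau^3,\qquad\psi(s,t)\ge cs\tau^2. \tag{21}$$

Let $p_0$ have atoms of mass $2^{-i}$ for $1\le i<n$, and obtain $p_i$ by deleting atom $i$. Then $\Phi\le2^{n/2}$, and
$$J_1^\pi(p_0,p_i)-J_1^\pi(p_i,p_0)=2^{-i}\theta(1,0)>0 .$$

For small $\delta$, the reduced measures therefore have a point $z$ at which $s=p_0'(z)$ and $t=p_i'(z)$ satisfy
$$\theta(s,t)\ge c2^{-i}/d,\qquad\psi(s,t)\le C2^{-i}.$$
Thus $s>t$. By (21), $\tau\ge c/d$ and
$$c2^{-i}/d\le p_0'(z)\le Cd^22^{-i}.$$
A fixed point $z$ satisfies this for only $O(\log2d)$ values of $i$. ∎

In these examples, $d$ is at least of order $\log\Phi/\log\log\Phi$. Also, $J_1^\pi$ is comparable to the squared Hellinger distance, so a volume argument shows that $n$ mutually singular distributions require $d\ge c\log n$.

## VI. CONCLUSION

Dimension reduction does not require a positive definite kernel. For every compact family of bounded generators and every fixed accuracy, unnormalized measures on $(\log_22n\Phi)^{O(1)}$ points suffice. This covers Jensen-Tsallis divergences of any fixed index $q>0$, with a fixed number of arguments and weights bounded below. For unequal JS weights, neither $n$ nor $\Phi$ can be dropped from the bound.

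Three questions remain open. The first is whether the exponent can be made independent of the accuracy. The second is whether the fixed point in Proposition 4 can be found efficiently. The third is whether, for general generators, probability measures can be reduced to probability measures without a common scale factor.

## REFERENCES

[1] M. Hein and O. Bousquet, "Hilbertian metrics and positive definite kernels on probability measures," *Proc. AISTATS*, 2005.

[2] A. Martins, P. Aguiar, and M. Figueiredo, "Tsallis kernels on measures," *Proc. IEEE Information Theory Workshop*, 2008.

[3] A. Martins, N. Smith, E. Xing, P. Aguiar, and M. Figueiredo, "Nonextensive information theoretic kernels on measures," *J. Mach. Learn. Res.*, vol. 10, pp. 935–975, 2009.

[4] W. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[5] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian, "Sketching, embedding, and dimensionality reduction for information spaces," arXiv:1503.05225, 2015.

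[6] J. Burbea and C. R. Rao, "On the convexity of some divergence measures based on entropy functions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[7] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[8] B. Brinkman and M. Charikar, "On the impossibility of dimension reduction in $\ell_1$," *J. ACM*, vol. 52, 2005.

[9] W. Johnson and A. Naor, "The Johnson-Lindenstrauss lemma almost characterizes Hilbert space, but not quite," *Discrete Comput. Geom.*, vol. 43, 2010.

[10] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[11] L.-A. Gottlieb and R. Krauthgamer, "A nonlinear approach to dimension reduction," *Discrete Comput. Geom.*, vol. 54, 2015.

[12] Y. Bartal and L.-A. Gottlieb, "Dimension reduction techniques for $\ell_p$ $(1<p<2)$, with applications," *Proc. SoCG*, 2016.

[13] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

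[14] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," *Proc. SODA*, 2018.

[15] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026. Cited from memory; the result used here is proved in Proposition 2.

[16] G. Debreu, "Market equilibrium," *Proc. Nat. Acad. Sci. USA*, vol. 42, 1956.
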